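# Restricted Isometry, Noise, and the Error Bound Constant for ℓ₁-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear convergence of gradient methods for ℓ₁-regularized least squares rests on an error bound. Tseng asked whether its constant can be estimated from the restricted isometry constant $\mu_N$. We answer this question for unit-norm columns, $s$-sparse signals, and noise whose correlation with each column is at most a fraction $\eta<1$ of the regularization level. There is an explicit threshold, depending on $(N-1)/s$ and $\eta$, below which the solution is unique and the constant is bounded in terms of the matrix norm and the distance from $\mu_N$ to the threshold. Examples show that the threshold is optimal up to $O(1/s)$. Above it, the worst-case constant is infinite and proximal gradient iterates can converge arbitrarily slowly. For the customary value $\eta=\frac12$, the condition at order $4s+1$ is $\mu_{4s+1}<\frac12$, well inside the range of stable recovery. We also give an attained bound on the number of spurious active columns, valid for small enough $\mu_N$ without normalization.

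**Key words.** Compressed sensing, ℓ₁-regularization, restricted isometry, error bound, proximal gradient method, linear convergence.

## 1 Introduction

A sparse signal $x^0\in\Re^n$ is commonly estimated from noisy measurements $b=Ax^0+e$, with $A\in\Re^{m\times n}$, by solving

$$\min_x\ F(x):=f(x)+\tau\|x\|_1,\qquad f(x):=\|Ax-b\|^2,\quad \tau>0. \tag{1}$$

Let $\bar{\mathcal X}$ be the solution set, and define the residual

$$R(x):=\arg\min_d\Big\{\langle\nabla f(x),d\rangle+\tfrac12\|d\|^2+\tau\|x+d\|_1\Big\}.$$

We call $\kappa$ an *error bound (EB) constant* for (1) if, for every $\zeta\ge\min F$, there is an $\epsilon_0>0$ such that

$$\operatorname{dist}(x,\bar{\mathcal X})\le\kappa\|R(x)\|\quad\text{whenever}\quad F(x)\le\zeta,\ \ \|R(x)\|\le\epsilon_0 .$$

Such a constant always exists, and it governs the asymptotic convergence ratio of gradient methods [11, 15]. The accuracy of ℓ₁ methods is instead analyzed with the restricted isometry constant [5], the least $\mu_N$ satisfying

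$$\big|\|Ax\|^2-\|x\|^2\big|\le\mu_N\|x\|^2\quad\text{for all $x$ with at most $N$ nonzeros.}$$

Tseng [15, Section 4] asked whether $\kappa$ can be estimated from $\mu_N$. We study the following quantitative form of his question, with unit-norm columns as in [15, Section 2].

**Question:** For which values of $\mu_N$, the sparsity, and the noise level is $\kappa$ bounded?

The difficulty is that $\kappa$ depends on the columns that are active at the solution. There can be more than $N$ of them, and they can be nearly dependent even when the solution is close to $x^0$. We review earlier estimates in Section 2 and state the answer in Section 3. The proofs are in the appendices.

Throughout, $\|\cdot\|$ is the 2-norm or the spectral norm, and $\mathbf 1$ is a vector of ones. We write $S$ for the support of $x^0$ and assume that

$$|S|\le s,\qquad 2\|A^Te\|_\infty\le\eta\tau, \tag{2}$$

where $s\ge1$ is an integer and $0\le\eta<1$. Up to an additive constant, $F$ depends on $e$ only through $A^Te$. The value $\eta=\frac12$ is the usual choice in the statistical analysis of (1); see [3]. We set

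$$\nu:=\frac{1+\eta}{1-\eta}.$$

The vector $\pi:=2A^T(b-A\bar x)/\tau\in\partial\|\bar x\|_1$ is the same for all $\bar x\in\bar{\mathcal X}$. Hence every solution is supported on the *active set* $E:=\{j\mid|\pi_j|=1\}$; see [14].

## 2 Existing Estimates

The error bound of Luo and Tseng [11] is based on Hoffman's bound for linear inequalities. Tseng [15] extended it to the group lasso, and Zhou and So [19] studied his question about the nuclear norm. These results do not relate $\kappa$ to $\mu_N$. Chaudhry, Monod and Yano [6] bound Hoffman constants for (1) through the Gram matrix of the active columns and its interaction with the other columns. Our task is to determine when restricted isometry controls this Gram matrix.

Under restricted eigenvalue assumptions, linear convergence is known up to the statistical precision [1], and for a homotopy variant of the proximal gradient method [16]. Bounds on the support size of the solution [9, 17] also give sufficient conditions for the selected columns to be well conditioned. For example, Foucart, Tadmor and Zhong [9] show that, for small noise, $\mu_{11s}<0.7$ yields fewer than $11s$ nonzeros and $\mu_{4s}<0.4$ yields fewer than $4s$. To our knowledge, no sharp condition for $\kappa$ has been given.

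Sharp conditions are known for accuracy when the columns are not required to have unit norm. Cai and Zhang [4, Theorems 2.1 and 2.2] prove that, for $t\ge4/3$,

$$\mu_{ts}<\sqrt{(t-1)/t} \tag{3}$$

gives stable recovery by constrained ℓ₁ minimization, with noise measured by either $\|e\|$ or $\|A^Te\|_\infty$. They also show that (3) cannot be relaxed; the example for $t=2$ is due to Davies and Gribonval [7]. See R. Y. Zhang [18] for sharp recovery thresholds for penalized problems. We borrow two devices from [4, 7]: comparing two test vectors, and building examples from vectors that are constant on two blocks.

## 3 A Sharp Threshold for the Error Bound Constant

Let

$$t_1:=1+\frac{\nu}{1+\sqrt{1+\nu^2}},\qquad t_2:=\begin{cases}1+\dfrac{\nu}{\nu-2}&\text{if }\nu>2,\\ \infty&\text{else,}\end{cases}$$

and define the continuous function

$$\bar\mu(t,\eta):=\begin{cases}t\big(\sqrt{1+\nu^2}-\nu\big)&\text{if }0<t\le t_1,\\[2mm] \dfrac{2t}{t-1+\nu+\sqrt{(t+1-\nu)^2+2\nu^2t^2/(t-1)}}&\text{if }t_1<t<t_2,\\[4mm] \sqrt{\dfrac{t-1}{t-1+\nu^2}}&\text{if }t\ge t_2.\end{cases} \tag{4}$$

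Some values of $\bar\mu$, rounded to three decimals, are as follows.

| | $t=1$ | $t=2$ | $t=4$ |
|---|---|---|---|
| $\eta=0$ | 0.414 | 0.732 | 0.873 |
| $\eta=1/3$ | 0.236 | 0.457 | 0.656 |
| $\eta=1/2$ | 0.162 | 0.320 | 0.500 |

**Theorem 1** *Suppose that $A$ has unit-norm columns and (2) holds. Let $N\ge2$ and $t=(N-1)/s$, and suppose that*

$$\Delta:=\bar\mu(t,\eta)-\mu_N>0.$$

*Let $\lambda=\Delta/2$ if $t<t_2$, and let $\lambda=1-\mu_N$ if $t\ge t_2$. Then the following hold.*

**(a)** *$|E\setminus S|<N-1$, and $\|Ax\|^2\ge\lambda\|x\|^2$ for all $x$ supported on $S\cup E$.*

**(b)** *Problem (1) has a unique solution $\bar x$, and*

$$\kappa=1+\frac{\|A\|}{\sqrt\lambda}+\frac1{2\lambda}$$

*is an EB constant. Moreover, $\|A\|^2\le1+\mu_N\max\{1,n/(N-1)\}$.*

The estimate is uniform over all $x^0$, $e$ and $\tau$ satisfying (2). It needs neither strict complementarity nor a lower bound on the nonzeros of $x^0$.

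The proximal gradient (PG) method replaces $x$ by the soft-thresholding of $x-\nabla f(x)/L$ at level $\tau/L$. We take $L=2\|A\|^2$.

**Corollary 1** *Under the assumptions of Theorem 1, from any starting point, all but finitely many PG iterations multiply the distance to $\bar x$ by at most $1-\lambda/\|A\|^2$.*

**Proof.** The objective values tend to $\min F$ [15, Theorem 1(a)], so the iterates tend to $\bar x$. For $j\notin E$ we have $\bar x_j=0$ and $|\nabla_jf(\bar x)|<\tau$. Thus the iterates are eventually supported on $E$. On these coordinates, an iteration is an affine map with linear part $I-A_E^TA_E/\|A\|^2$, followed by a nonexpansive map. Now apply Theorem 1(a). ∎

The next result shows that the threshold cannot be raised, apart from terms of order $1/s$.

**Theorem 2** *Let $s\ge2$, $N\ge2$, $0\le\eta<1$ and $\tau>0$. There is a family of instances of (1), all of the same dimension, each with unit-norm columns and a unique solution $\bar x$, that satisfy (2) and*

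$$\mu_N\le\bar\mu(N/s,\eta)+\frac2{s-1},$$

*and have the following properties.*

**(a)** *No number is an EB constant for all of them.*

**(b)** *For every continuous map $(A^TA,A^Tb)\mapsto\hat x$, defined for all positive semidefinite $A^TA$ with unit diagonal and all vectors in the second argument, some instance has $\|\hat x-\bar x\|\ge\tau\sqrt s/5$.*

Part (b) covers any fixed number of iterations, started at $0$, of the PG method or of the accelerated methods in [15, Section 3.1] with quadratic proximal term. In part (a), $\|A\|\le\sqrt n$ stays bounded. The matrices we construct are square. They can be made underdetermined by taking a direct sum with a wide matrix that has unit-norm columns and smaller $\mu_N$.

Thus, as $s\to\infty$ with $N/s\to t$, the exact threshold is $\bar\mu(t,\eta)$. At $t=4$ and $\eta=\frac12$ it equals $\frac12$, whereas (3) allows $\sqrt3/2$. Between these values, constrained ℓ₁ minimization is uniformly stable but $\kappa$ is unbounded. For $t\ge t_2$ the transition is also abrupt, since the estimate in Theorem 1 stays bounded as $\mu_N\uparrow\bar\mu$ for fixed $\|A\|$. For very small $\eta$, (4) can exceed the bound in (3). This is consistent with [4], whose examples are not normalized.

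One step in the proof of Theorem 1 also gives an exact bound on the active set.

**Theorem 3** *Let $A$ have arbitrary column norms. Suppose that (2) holds, $\mu_N<1$, and*

$$\beta:=\frac{\nu^2\mu_N^2}{1-\mu_N^2}\,s<N-s.$$

*Then $|E\setminus S|\le\beta$. For all $s$ and $\eta$, equality is attained for every positive integer $\beta<N-s$.*

In the noiseless case, $\mu_{2s}\le0.7$ therefore yields fewer than $2s$ nonzeros, and $\mu_{2s}\le0.4$ yields fewer than $1.2s$. These improve the figures $11s$ and $4s$ of [9].

Several questions remain. We have not estimated the radius $\epsilon_0$. For $\eta>0$, our examples keep $\|A^Te\|_\infty$ fixed but let $\|e\|$ grow. What is the threshold if $\|e\|/(\tau\sqrt s)$ is bounded instead? What is it for the group lasso?

## 4 Appendix A: Properties of the Threshold

Fix $t>0$ and $\eta$, and write $\bar\mu=\bar\mu(t,\eta)$. We use the convention $0/0=0$. For $a,\ell\ge0$, let

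$$\phi(a,\ell):=\min_{\substack{0\le p\le1,\ q\ge0\\ p+q\le t}}\Big\{\frac{a^2}p+\frac{\ell^2}q\Big\}=\begin{cases}a^2+\ell^2/(t-1)&\text{if }\ell\le(t-1)a,\\ (a+\ell)^2/t&\text{if }\ell\ge(t-1)a.\end{cases} \tag{5}$$

This function is convex and homogeneous of degree 2. For $a,\ell>0$, the minimum is attained at $q=\max\{t-1,\,t\ell/(a+\ell)\}$ and $p=t-q$, and $\nabla\phi=2(a/p,\ell/q)$. Put

$$\varepsilon:=1-\bar\mu,\qquad\omega:=\varepsilon/\bar\mu,\qquad X:=t\omega,\qquad D:=2\omega(t-1).$$

**Lemma 1** **(a)** *We have*

$$\bar\mu=\max_{\alpha\ge0}\frac{1+2\alpha}{\phi(1+\alpha,\nu/2)+\phi(\alpha,\nu/2)}<\min\{1,t\}, \tag{6}$$

*and the maximum is attained at some $\bar\alpha>0$. Let $(p_1,q_1)$ and $(p_2,q_2)$ attain (5) at $(1+\bar\alpha,\nu/2)$ and $(\bar\alpha,\nu/2)$, respectively. Then $q_1\le q_2<t$, and $q_2=t-1$ if $t\ge t_2$.*

**(b)** *$\bar\mu\,\phi(1,\nu)\le1+\nu^2/t$.*

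**(c)** *If $\bar d:=q_2-(t-1)$ exceeds $X$, then $t>2$, $p_1=1$, $2\omega q_2=\nu(2-\bar d)$, and $D\ge\nu^2\bar d$.*

**Proof.** (a) The ratio in (6) tends to zero at infinity. It is less than $\min\{1,t\}$ because $\phi(a,\nu/2)>a^2\max\{1,1/t\}$.

At $\alpha=0$, with $\ell=\nu/2\ge\frac12$, the denominator is $1/p+\ell^2/q+\ell^2/t$ for some $q<t$. Its derivative, $2/p+2\ell/t$, is less than twice its value. So the maximum is attained at a positive point. By concavity, a pair $(\mu,\alpha)$ of positive numbers is the maximum value and a maximizer exactly when

$$1+2\alpha-\mu\big[\phi(1+\alpha,\nu/2)+\phi(\alpha,\nu/2)\big] \tag{7}$$

vanishes together with its derivative in $\alpha$. There are three cases.

If both points use the second formula in (5), these two equations give $\mu=tr$ and $\alpha=(r+\nu-1)/2$, where $r=\sqrt{1+\nu^2}-\nu$. This solution lies in the assumed region exactly when $t\le2/(1+r)=t_1$. Here $X=1/r-t\ge1$, since $r\le\sqrt2-1$.

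If both points use the first formula, the equations give $1+2\alpha=1/\mu=\sqrt{1+\nu^2/(t-1)}$. The requirement $2(t-1)\alpha\ge\nu$ is equivalent to $t\ge t_2$. Here $q_2=t-1$ and $X=2t\bar\alpha\ge1$.

For $t_1<t<t_2$, the first point must therefore use the first formula, and the second point the second. The equations give $\bar\alpha=(X-\nu/2)/(t+1)$ and

$$X(X+t+1-\nu)=\frac{\nu^2t^2}{2(t-1)},\qquad q_2=\frac{\nu(t+1)}{\nu+2\omega}. \tag{8}$$

Solving for $X>0$ and using $\bar\mu=t/(t+X)$ gives the middle line of (4). In all cases, $q_1\le q_2<t$ follows from the formula for $q$.

(b) Define $Y$ by $\phi(1,\nu)=(1+Y/t)(1+\nu^2/t)$. We must show that $Y\le X$. Taking $p=t/(1+t)$ and $q=tp$ in (5) shows that $Y\le1$. So we may assume that $X<1$ and $Y>0$. Then (8) holds, and it suffices to prove that $Y(Y+t)\le\nu^2t^2/(2(t-1))$.

If $t\ge1+\nu$, then $Y=t\nu^2/((t-1)(t+\nu^2))$. The claim follows from $Y+t\le t+\nu^2$ and $t\ge2$. If $t<1+\nu$, put $x=t-1$. Then

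$$Y(Y+t)=\frac{t^2(2\nu-x)(1+\nu)^2}{(x+1+\nu^2)^2}\le\frac{4\nu^2t^2(2\nu-x)}{(x+2\nu)^2}\le\frac{\nu^2t^2}{2x},$$

where the last inequality is equivalent to $(3x-2\nu)^2\ge0$.

(c) Since $X<\bar d<1$, we are in the third case of (a). Thus $p_1=1$, and (8) gives $2\omega q_2=\nu(2-\bar d)$ and $\bar d=(2\nu-D)/(\nu+2\omega)$. The inequality $X<\bar d$ now reads

$$\nu X+\frac2tX(X+t-1)<2\nu.$$

By (8) and $\nu\ge1$, we have $X(X+t-1)\ge\nu t^2/(2(t-1))-\nu X$. Substituting yields $(t-2)\big(X/t-1/(t-1)\big)<0$, so $t>2$.

It follows that $\bar\mu=t/(t+X)>2/3$. By (8), $D=\nu^2t/(X+t+1-\nu)\ge\nu^2\bar\mu$. Hence

$$(\bar\mu-\bar d)(\nu+2\omega)\ge(\nu-1)\big(\bar\mu(\nu+2)-2\big)\ge0,$$

and so $D\ge\nu^2\bar d$. ∎

## 5 Appendix B: Proofs of Theorems 1 and 3

We first extend the restricted isometry inequality to dense vectors. We then bound the size of the active set, and finally exclude a small eigenvalue on it. Let $G=A^TA$ and $k=N-1$.

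### 5.1 An Inequality for Dense Vectors

The $k$-support norm [2, 12] is given by

$$\|x\|_{(k)}^2:=\min\Big\{\sum_jx_j^2/p_j\ \Big|\ 0\le p_j\le1,\ \sum_jp_j\le k\Big\}.$$

If $x$ has $i$ nonzeros, then

$$\|x\|^2\le\|x\|_{(k)}^2\le\max\{1,i/k\}\|x\|^2. \tag{9}$$

The next lemma can also be deduced from the zero covariance of priority sampling [8] and Szegedy's variance bound [13]. A related comparison between restricted isometry constants appears in [10]. We give a direct proof.

**Lemma 2** *If $A$ has unit-norm columns, then $\big|x^TGx-\|x\|^2\big|\le\mu_N\|x\|_{(k)}^2$ for all $x$.*

**Proof.** Suppose not. Maximizing the ratio and scaling $\pm(G-I)$, we obtain a symmetric $H$ with zero diagonal such that:

- $x^THx+\|x\|_{(k)}^2\ge0$ for all $x$, with equality at some $y\ne0$;
- $x^THx+\|x\|^2>0$ for all $x\ne0$ with at most $k+1$ nonzeros.

By (9), $y$ has more than $k+1$ nonzeros. Delete its zero coordinates, change signs, and rescale, so that $y>0$ and its optimal weights are $p_j=\min\{1,y_j\}$. Let $J_1=\{j\mid y_j\ge1\}$ and $J_0=\{j\mid y_j<1\}$. Then $r:=k-|J_1|=\sum_{J_0}y_j$ is a positive integer and $|J_0|>r+1$. Define

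$$Q(x):=x^THx+\|x_{J_1}\|^2+\frac1r\Big(\sum_{J_0}x_j\Big)^2 .$$

For $x$ near $y$, the weights $1$ on $J_1$ and $rx_j/\sum_{J_0}x_i$ on $J_0$ are feasible. Thus $Q(x)\ge0=Q(y)$ near $y$, and $Q$ is positive semidefinite. Write $Q(x)=\|\sum_jx_jv_j\|^2$. Then $\sum_jy_jv_j=0$, and $\|v_j\|^2=1/r$ for $j\in J_0$.

Among the sets $T\subset J_0$ of size $r+1$, choose one minimizing the norm of $u:=\sum_{J_1}y_jv_j+\sum_Tv_j$. Exchanging $i\in T$ with $j\in J_0\setminus T$ shows that

$$\langle u,v_j-v_i\rangle+1/r-\langle v_i,v_j\rangle\ge0. \tag{10}$$

Let $w=\sum_{J_0\setminus T}y_jv_j$ and $c=\sum_{J_0\setminus T}y_j$, so that $0<c<r$. Then $\sum_T(1-y_i)=c+1$ and $\sum_T(1-y_i)v_i=u+w$. Multiplying (10) by $(1-y_i)y_j$ and summing gives

$$c(c+1)/r-c\|u\|^2-\|w\|^2\ge0.$$

Hence $\|u\|^2<(r+1)/r$. Let $x$ equal $y$ on $J_1$, $1$ on $T$, and $0$ elsewhere. It has $k+1$ nonzeros, and

$$x^THx+\|x\|^2=\|u\|^2+(r+1)-(r+1)^2/r<0,$$

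a contradiction. ∎

### 5.2 The Size of the Active Set

Call an index set $B$ disjoint from $S$ *admissible* if there is an $h$ supported on $U:=S\cup B$ such that $z:=Gh$ satisfies

$$\|z_S\|\le\nu\sqrt s,\qquad |z_j|\ge1\ \text{ and }\ z_jh_j\le0\quad\forall j\in B. \tag{11}$$

The set $E\setminus S$ is admissible. Indeed, for $\bar x\in\bar{\mathcal X}$ take

$$h=\frac{2(x^0-\bar x)}{(1-\eta)\tau},\qquad z=\frac{\pi-2A^Te/\tau}{1-\eta}. \tag{12}$$

For this choice we also have $\|z\|_\infty\le\nu$. When considering an admissible set, we change the signs of columns so that $z_B\le-\mathbf 1$ and $h_B\ge0$.

**Lemma 3** *If $G_{SS}$ is positive definite and $B\ne\emptyset$ is admissible, then $B\setminus\{j\}$ is admissible for some $j\in B$.*

**Proof.** We find a $w\in\Re^U$ with $(G_{UU}w)_S=0$, $(G_{UU}w)_B\ge0$, and a positive entry in $B$. If $G_{UU}$ is singular, take a null vector of suitable sign; it is nonzero on $B$ since $G_{SS}$ is positive definite. Otherwise solve $G_{UU}w=(0_S,\mathbf 1_B)$, and note that $\sum_Bw_j=w^TG_{UU}w>0$.

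Now replace $h$ by $h-rw$, with the largest $r\ge0$ that keeps $h_B\ge0$. This preserves (11) and leaves a zero coordinate in $B$. ∎

**Proof of the bound in Theorem 3.** Let $B\ne\emptyset$ be admissible with $|B|\le N-s$. The spectrum of $G_{UU}$ lies in $[1-\mu_N,1+\mu_N]$. By the Kantorovich inequality and (11),

$$\sqrt{1-\mu_N^2}\,\|h\|\|z_U\|\le\langle h,z\rangle\le\|h\|\|z_S\|.$$

Since $h\ne0$ and $\|z_U\|^2\ge\|z_S\|^2+|B|$, we get $|B|\le\beta<N-s$. By Lemma 3, no larger set is admissible. Attainment is shown in Appendix C. ∎

For the rest of this appendix, assume the hypotheses of Theorem 1, so that $k=ts$. By Lemma 2, (9) and (6), $G_{SS}$ is positive definite.

Fix an admissible $B\ne\emptyset$ and put $M=|B|/s$. Let $\phi_M$ be the convex function defined by (5) with the added constraint $q\le M$. For $x$ supported on $U$, write $a=\|x_S\|$ and $\ell=\ell(x):=\|x_B\|_1/\sqrt s$. We claim that

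$$\|x\|_{(k)}^2\le\phi_M(a,\ell)+\|x_B\|^2-\ell^2/M. \tag{13}$$

Take $(p,q)$ attaining $\phi_M(a,\ell)$ and use the weight $p$ on $S$. If $\ell>0$, use the weights $|x_j|/(|x_j|+c)$ on $B$, where $c=\|x_B\|_1(1/q-1/M)/s$. By Jensen's inequality these sum to at most $qs$, and they yield (13).

Since $\|x_B\|^2\ge\ell^2/M$ and $\mu_N<1$, Lemma 2 gives

$$x^TGx\ge a^2+\ell^2/M-\mu_N\phi_M(a,\ell), \tag{14}$$

$$x^TGx\le a^2+\ell^2/M+\mu_N\phi_M(a,\ell)\quad\text{if $x_B$ is constant.} \tag{15}$$

We next construct two test vectors. Since $z\ne0$,

$$0<h^TGh\le\sqrt s\,\big(\nu\|h_S\|-\ell(h)\big).$$

Thus $h$ is a positive multiple of $u+\theta\nu g$, where $u$ is a unit vector on $S$, $g\ge0$ is supported on $B$, $\ell(g)=1$, and $0\le\theta<1$. Let $\bar g=\mathbf 1_B/(M\sqrt s)$, so that $\ell(\bar g)=1$. For $\alpha\ge0$, set $\sigma=(1-\theta)/(1+2\alpha\theta)\in(0,1]$ and

$$y_1=(1+\sigma\alpha)u+\tfrac12\sigma\nu\bar g+(1-\sigma)\nu g,\qquad y_2=\sigma\alpha u-\tfrac12\sigma\nu\bar g. \tag{16}$$

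Then $y_1+y_2=(1+2\sigma\alpha)(u+\theta\nu g)$ is a positive multiple of $h$. Also, by (11),

$$\langle y_1-y_2,z\rangle=\langle u,z\rangle+\nu\langle\sigma\bar g+(1-\sigma)g,z\rangle\le0.$$

Therefore

$$y_1^TGy_1\le y_2^TGy_2. \tag{17}$$

**Lemma 4** *Every admissible set has fewer than $q_2s$ elements.*

**Proof.** Otherwise Lemma 3 gives an admissible $B$ of size $\lceil q_2s\rceil$. Since $ts$ is an integer, $q_2\le M\le t$. Take $\alpha=\bar\alpha$ in (16). By (14), (15), (17) and $\mu_N<\bar\mu$, we have $\psi(\sigma)<0$, where

$$\psi(\sigma):=1+2\sigma\bar\alpha+\frac{\nu^2(1-\sigma)}M-\bar\mu\Big[\phi_M\big(1+\sigma\bar\alpha,\nu-\tfrac{\sigma\nu}2\big)+\phi_M\big(\sigma\bar\alpha,\tfrac{\sigma\nu}2\big)\Big].$$

The function $\psi$ is concave on $[0,1]$. By Lemma 1(a) and $q_1\le q_2\le M$, we have $\psi(1)=0$.

Let $(p,q)$ attain $\phi(1,\nu)$. Since $q,M\le t$, we have $1/M-\bar\mu/\min\{q,M\}\ge1/t-\bar\mu/q$. Hence Lemma 1(b) gives

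$$\psi(0)\ge1+\nu^2/t-\bar\mu\phi(1,\nu)\ge0.$$

Thus $\psi\ge0$ on $[0,1]$, a contradiction. ∎

### 5.3 The Smallest Eigenvalue on the Active Set

Now let $B=E\setminus S$, with $h$ and $z$ given by (12). By Lemma 4, $|B|<k$. If $t\ge t_2$, then $|U|<k$ and Theorem 1(a) follows.

In general, put $d=M-(t-1)$, so that $d<\bar d$. If $d\le X$, then $|U|/k\le1/\bar\mu$. Lemma 2 and (9) then give $G_{UU}\succeq(1-\mu_N/\bar\mu)I\succeq\Delta I$.

It remains to treat $X<d<\bar d$. Here we show that an almost null vector could be added to $y_1$ to contradict (17). Lemma 1(c) applies, and $M>1$. Put

$$K:=\bar\mu\Big(\frac1{t-1}-\frac1M\Big)=\frac{2\varepsilon d}{DM},\qquad\text{so that}\qquad K\nu^2\le\frac{2\varepsilon}M. \tag{18}$$

Use Lemma 2 with $\mu_N=\bar\mu-\Delta$, then (9), and then (13) with $(p,q)=(1,t-1)$. For $x$ supported on $U$, this gives

$$x^TGx\ge(\Delta+\varepsilon)\|x\|^2-K\ell(x)^2. \tag{19}$$

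By (18), $C_0:=\varepsilon(1+\nu^2/M)-K\nu^2\ge0$. For $x=u+\theta\nu g$ we have

$$\varepsilon\|x\|^2-K\ell(x)^2\ge(1-\theta^2)\varepsilon+\theta^2C_0\ge0.$$

Hence $h^TGh\ge\Delta\|h\|^2$. We claim that also

$$v^TGv\ge\Delta\|v\|^2\quad\text{for all $v$ supported on $U$ with }\langle v,z\rangle=0. \tag{20}$$

This suffices. Since $\langle h,z\rangle>0$, every $x$ supported on $U$ can be written as $rh+v$ with $\langle v,z\rangle=v^TGh=0$. Then

$$x^TGx\ge\Delta(\|rh\|^2+\|v\|^2)\ge\tfrac\Delta2\|x\|^2.$$

Suppose that $v$ violates (20). By (19), $v_B\ne0$. Write $v_j=\frac\nu2\bar g_jw_j$ for $j\in B$, and let $\mathbb E$ denote the average over $B$. Scale $v$ so that

$$\mathbb Ew^2=\rho:=4(\bar d-d)/d.$$

Then $\|v_B\|^2=\nu^2\rho/(4M)$.

*Step 1: the effect of $v$ on the 1-norm.* Let $W^2$ be the average of $\ell(\frac\nu2\bar g\pm v)^2$ over the two signs. Let $\hat w_j$ be the projection of $w_j$ onto $[-1,1]$, and put $\chi=\hat w-w/2$. Coordinatewise,

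$$|1\pm w|=\max\{1,|w|\}\pm\hat w,\qquad\max\{1,|w|\}=1+w^2/4-\chi^2.$$

In particular $\mathbb E\chi^2\le\rho/4$, and

$$\frac{4W^2}{\nu^2}=\Big(1+\frac\rho4-\mathbb E\chi^2\Big)^2+\Big(\frac{\mathbb Ew}2+\mathbb E\chi\Big)^2\le\Big(1+\frac\rho4\Big)^2+\frac{(\mathbb Ew)^2}2. \tag{21}$$

Here the first square is at most $(1+\rho/4)^2-2\mathbb E\chi^2$, and the second is at most $(\mathbb Ew)^2/2+2\mathbb E\chi^2$.

Since $(\mathbb Ew)^2\le\rho\le(1+\rho/4)^2=(\bar d/d)^2$, we get $W\le5\nu\bar d/(8d)$. With (18) and $D\ge\nu^2\bar d$, this gives

$$K\nu W\le\frac{5\varepsilon}{4M}. \tag{22}$$

The condition $\langle v,z\rangle=0$ implies $|\mathbb E(|z|w)|\le2\|v_S\|$. On $B$, the numbers $(1-\eta)|z_j|$ lie in $[1-\eta,1+\eta]$. Thus $|\mathbb Ew|\le\eta\sqrt\rho+2(1-\eta)\|v_S\|$, and by convexity $(\mathbb Ew)^2\le\eta\rho+4\|v_S\|^2$.

Insert this in (21). By (18), the resulting coefficient of $\|v_S\|^2$ in $\varepsilon\|v\|^2-KW^2$ is nonnegative. Hence

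$$\begin{aligned}\varepsilon\|v\|^2-KW^2+\frac{K\nu^2}4&\ge\frac{\varepsilon\nu^2}{4M}\Big[\Big(1-\frac{(1+\eta)d}D\Big)\rho-\frac{d\rho^2}{8D}\Big]\\ &\ge\frac{\varepsilon\nu^2}{4M}\cdot\frac{d\rho^2}{8D}=\frac{\bar\mu\nu^2(\bar d-d)^2}{4Md(t-1)}.\end{aligned} \tag{23}$$

The second inequality uses $D\ge(1+\eta)\bar d$, which gives $D-(1+\eta)d\ge\bar d-d=d\rho/4$.

*Step 2: perturbing the test vector.* Take $\alpha=\omega(1-d)/(2-d)$ in (16). Apply (19) to $y_1\pm\sigma v$, average over the signs, and subtract $\sigma^2v^TGv<\sigma^2\Delta\|v\|^2$. By the triangle inequality,

$$y_1^TGy_1>\varepsilon\|y_1\|^2+\varepsilon\sigma^2\|v\|^2-K\big(\sigma W+(1-\sigma)\nu\big)^2.$$

Also $\|y_1\|^2\ge(1+\sigma\alpha)^2+\nu^2(1-\sigma/2)^2/M$. From (15) with $(p,q)=(1-d,M)$,

$$y_2^TGy_2\le\sigma^2\Big[\alpha^2\Big(1+\frac{\bar\mu}{1-d}\Big)+\frac{(1+\bar\mu)\nu^2}{4M}\Big].$$

Combining these with (17) yields

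$$0>C_0(1-\sigma)^2+2C_1\sigma(1-\sigma)+C_2\sigma^2, \tag{24}$$

where

$$C_1=\varepsilon\Big(1+\alpha+\frac{\nu^2}{2M}\Big)-K\nu W,\qquad C_2=V+\varepsilon\|v\|^2-KW^2+\frac{K\nu^2}4,$$

$$V=1+2\alpha-\bar\mu\Big[(1+\alpha)^2+\frac{\nu^2}{4(t-1)}+\frac{\alpha^2}{1-d}+\frac{\nu^2}{4M}\Big].$$

We know that $C_0\ge0$. By (22) and $M>1$, also $C_1\ge0$.

*Step 3: the sign of $C_2$.* Our choice of $\alpha$ maximizes $V$. As a function of $d\in(0,1)$, with $M=t-1+d$, the maximum has the form

$$V(d)=\text{const}-\frac{\bar\mu\omega^2}{2-d}-\frac{\bar\mu\nu^2}{4(t-1+d)}.$$

By (5) and (6), $V(d)\le0$, with equality at $\bar d$ because $p_1=1$. So $V(\bar d)=V'(\bar d)=0$. Expanding the two reciprocals about $\bar d$ and using $2\omega q_2=\nu(2-\bar d)$ gives exactly

$$V(d)=-\frac{\bar\mu\nu^2(\bar d-d)^2}{4q_2^2}\Big(\frac1{2-d}+\frac1M\Big).$$

With (23) and $q_2\ge M$, we obtain

$$C_2\ge\frac{\bar\mu\nu^2(\bar d-d)^2}{4M}\Big[\frac1{d(t-1)}-\frac{t+1}{M^2(2-d)}\Big]\ge0,$$

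because $M^2(2-d)-d(t^2-1)=2(t-1)(1-d)M+d^2(2-d)>0$. This contradicts (24), and proves (20) and Theorem 1(a).

### 5.4 The Error Bound

All solutions of (1) are supported on $E$ and have the same image under $A$. So part (a) gives uniqueness.

For $x$ near $\bar x$, the vector $x+R(x)$ is supported on $E$. Write $R=R(x)$ and $y=x+R-\bar x$. We have

$$-R-\nabla f(x)\in\tau\partial\|x+R\|_1,\qquad-\nabla f(\bar x)\in\tau\partial\|\bar x\|_1.$$

Monotonicity of the subdifferential gives $\langle R+2G(y-R),y\rangle\le0$. Hence

$$\|Ay\|^2\le\|A\|\|R\|\|Ay\|+\tfrac12\|R\|\|y\|.$$

Together with $\|y\|\le\|Ay\|/\sqrt\lambda$ and $\|x-\bar x\|\le\|y\|+\|R\|$, this gives $\|x-\bar x\|\le\kappa\|R\|$.

The level sets of $F$ are compact, and $R$ is continuous and vanishes only at $\bar x$. So a sufficiently small $\epsilon_0$ forces $x$ into the required neighborhood. The bound on $\|A\|$ follows from Lemma 2 and (9). ∎

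## 6 Appendix C: The Examples

### 6.1 A Proof of Theorem 2

Use the notation of Appendix A with $t=N/s$.

*A quadratic form in two variables.* Put

$$c_1=\frac{\bar\mu(1+\bar\alpha)}{p_1},\qquad c_2=\frac{\bar\mu\bar\alpha}{p_2},\qquad c_3=\frac{\bar\mu\nu^2}4\Big(\frac1{q_1}+\frac1{q_2}\Big),$$

$$c=\frac{2c_3}{\nu^2(1+2\bar\alpha)},\qquad\gamma=\frac{\bar\mu}2\Big(\frac1{q_1}-\frac1{q_2}\Big)\ge0.$$

The vanishing of (7) and of its derivative says that

$$c_1+c_2=1,\qquad c_3=\bar\alpha+c_2=1+\bar\alpha-c_1. \tag{25}$$

Convexity of $\phi$ gives $c_2\le c_1$, so $c\nu^2\le1$. Also, $\gamma\le c$ is equivalent to $\bar\alpha q_2\le(1+\bar\alpha)q_1$, which follows from the formula for $q$ after (5). We claim that, for all real $a$ and $\ell$,

$$\big|c(\nu a-\ell)^2-a^2-\gamma\ell^2\big|\le\bar\mu\,\phi(|a|,|\ell|). \tag{26}$$

For the upper bound, consider the convex function $\Psi=\bar\mu\phi+a^2+\gamma\ell^2$ on $a,\ell\ge0$. By (25), its gradient at $(\bar\alpha,\nu/2)$ is $(2c_3/\nu)(\nu,1)$. So this point minimizes $\Psi$ among points with the same value of $\nu a+\ell$. By Euler's identity the minimum is $c_3(\bar\alpha+\frac12)$. Homogeneity gives $\Psi\ge c(\nu a+\ell)^2$, as required.

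For the lower bound it suffices to take $a,\ell\ge0$. By (25), the function

$$\bar\mu\phi+c(\nu a-\ell)^2-a^2-\gamma\ell^2$$

has zero gradient at $(1+\bar\alpha,\nu/2)$, and hence zero value there. It is convex in $\ell$ because $c\ge\gamma$. It is therefore nonnegative when $a=1+\bar\alpha$, and then for all $a\ge0$ by homogeneity and continuity. This proves (26).

*The limiting Gram matrix.* Let $|S|=s$. Let $B$ be a disjoint index set of size $n_B=\lceil s/\gamma\rceil$ if $\gamma>0$, and $n_B=Ns$ if $\gamma=0$. In both cases $n_B\ge s$. Put $z=(\nu\mathbf 1_S,\mathbf 1_B)$.

Let $\Pi_S$ and $\Pi_B$ be the orthogonal projections onto the zero-sum vectors supported on $S$ and on $B$, respectively. Define

$$\tilde G=\Pi_S+\Pi_B+\frac cszz^T.$$

Suppose that $x$ has at most $N$ nonzeros, and put $a=\sum_Sx_j/\sqrt s$ and $\ell=-\sum_Bx_j/\sqrt s$. The Cauchy–Schwarz inequality on each block gives $\phi(|a|,|\ell|)\le\|x\|^2$ and $s\ell^2\le\min\{N,n_B\}\|x\|^2$. Moreover,

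$$x^T\tilde Gx-\|x\|^2=c(\nu a-\ell)^2-a^2-\frac s{n_B}\ell^2.$$

By the choice of $n_B$, we have $|\gamma-s/n_B|\,\ell^2\le\|x\|^2/s$. So (26) shows that the restricted isometry constant associated with $\tilde G$ is at most $\bar\mu+1/s$.

Multiply $\Pi_S$ and $\Pi_B$ in $\tilde G$ by

$$\frac{1-c\nu^2/s}{1-1/s}\qquad\text{and}\qquad\frac{1-c/s}{1-1/n_B},$$

respectively. Both factors are positive and within $1/(s-1)$ of $1$. The resulting matrix $G_0$ has unit diagonal, and is positive semidefinite and singular. Its restricted isometry constant is strictly less than $\bar\mu+2/(s-1)$.

*The instances.* For $\theta\in\{\frac12,\frac23\}$, let

$$h_\theta=\frac{1-\eta}{c\nu(1-\theta)}\Big(\mathbf 1_S,\,-\frac{\theta\nu s}{n_B}\mathbf 1_B\Big),\qquad w_\theta=(\theta\nu\mathbf 1_S,\mathbf 1_B).$$

For small $\delta>0$, add $\delta w_\theta w_\theta^T$ to $G_0$, and restore the unit diagonal by changing the coefficients of $\Pi_S$ and $\Pi_B$. Call the result $G$.

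Since $z$ and $w_\theta$ span the block-constant vectors, $G$ is positive definite. It tends to $G_0$ as $\delta\to0$, so $A=G^{1/2}$ satisfies the required bound on $\mu_N$ for small $\delta$. Since $w_\theta\perp h_\theta$, we have $Gh_\theta=(1-\eta)z$.

Let $x^0$ be supported on $S$, with entries exceeding $3\tau/(2c)$. Define $e$ and $\bar x$ by

$$\frac2\tau A^Te=\mathbf 1-(1-\eta)z=(-\eta\mathbf 1_S,\eta\mathbf 1_B),\qquad\bar x=x^0-\frac\tau2h_\theta. \tag{27}$$

Then (2) holds, $\bar x>0$, and $2A^T(b-A\bar x)=\tau\mathbf 1$. Thus $\bar x$ is the unique solution of (1).

Near $\bar x$ we have $R(x)=-2G(x-\bar x)$. Every EB constant is therefore at least $1/(2\lambda_{\min}(G))$, which tends to infinity as $\delta\to0$. This proves (a).

As $\delta\to0$, the pair $(A^TA,A^Tb)$ has the same limit for both values of $\theta$, and hence so does $\hat x$. The two solutions do not depend on $\delta$. On each coordinate of $S$ they differ by $\tau(1-\eta)/(2c\nu)\ge\tau/2$. So one of them is at distance at least $\tau\sqrt s/4$ from the limit of $\hat x$. Taking $\delta$ small proves (b). ∎

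### 6.2 Attainment in Theorem 3

Let $|S|=s$, $|B|=\beta$, and $\mu^2=\beta/(\beta+\nu^2s)$. In the orthonormal pair $\mathbf 1_S/\sqrt s$, $\mathbf 1_B/\sqrt\beta$, let $G$ have the matrix

$$\begin{pmatrix}1-\mu^2&\mu\sqrt{1-\mu^2}\\ \mu\sqrt{1-\mu^2}&1+\mu^2\end{pmatrix},$$

and let $G$ be the identity on the orthogonal complement. Its extreme eigenvalues are $1\pm\mu$. So $A=G^{1/2}$ has $\mu_N=\mu$ for $N>s+\beta$.

A positive multiple $h$ of $\mathbf 1_S$ satisfies $Gh=(1-\eta)(\nu\mathbf 1_S,\mathbf 1_B)$. Use (27) with this $h$ and with $x^0_S$ large. Then $\bar x\ge0$ and $\pi=\mathbf 1$, so $E\setminus S=B$. ∎

## References

[1] Agarwal, A., Negahban, S., and Wainwright, M. J., Fast global convergence of gradient methods for high-dimensional statistical recovery, Ann. Statist. 40 (2012), 2452-2482.

[2] Argyriou, A., Foygel, R., and Srebro, N., Sparse prediction with the $k$-support norm, Adv. Neural Inf. Process. Syst. 25 (2012).

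[3] Bickel, P. J., Ritov, Y., and Tsybakov, A. B., Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009), 1705-1732.

[4] Cai, T. T. and Zhang, A., Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inf. Theory 60 (2014), 122-132; arXiv:1306.1154.

[5] Candès, E. J. and Tao, T., Decoding by linear programming, IEEE Trans. Inf. Theory 51 (2005), 4203-4215.

[6] Chaudhry, F., Monod, A., and Yano, K., Explicit bounds on Hoffman constants for sparse polyhedral regularizers, arXiv:2610.15241, 2026.

[7] Davies, M. E. and Gribonval, R., Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inf. Theory 55 (2009), 2203-2214.

[8] Duffield, N., Lund, C., and Thorup, M., Priority sampling for estimation of arbitrary subset sums, J. ACM 54 (2007), Article 32.

[9] Foucart, S., Tadmor, E., and Zhong, M., On the sparsity of LASSO minimizers in sparse data recovery, arXiv:2004.04348, revised 2022.

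[10] Koiran, P. and Zouzias, A., Hidden cliques and the certification of the restricted isometry property, IEEE Trans. Inf. Theory 60 (2014), 4999-5006.

[11] Luo, Z.-Q. and Tseng, P., On the linear convergence of descent methods for convex essentially smooth minimization, SIAM J. Control Optim. 30 (1992), 408-425.

[12] McDonald, A. M., Pontil, M., and Stamos, D., New perspectives on $k$-support and cluster norms, J. Mach. Learn. Res. 17 (2016).

[13] Szegedy, M., The DLT priority sampling is essentially optimal, Proc. 38th ACM Symposium on Theory of Computing, 2006, 150-158.

[14] Tibshirani, R. J., The lasso problem and uniqueness, Electron. J. Stat. 7 (2013), 1456-1490.

[15] Tseng, P., Approximation accuracy, gradient methods, and error bound for structured convex optimization, Math. Program. 125 (2010), 263-295.

[16] Xiao, L. and Zhang, T., A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim. 23 (2013), 1062-1091.

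[17] Zhang, C.-H. and Huang, J., The sparsity and bias of the Lasso selection in high-dimensional linear regression, Ann. Statist. 36 (2008), 1567-1594.

[18] Zhang, R. Y., Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018, 2026.

[19] Zhou, Z. and So, A. M.-C., A unified approach to error bounds for structured convex optimization problems, Math. Program. 165 (2017), 689-728.
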